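# A Short Proof of the Iteration Complexity of Riemannian Alternating Descent Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the Riemannian alternating descent ascent (RADA) framework of Xu, Jiang, Liu, and So for nonconvex-linear minimax problems. Their main result is that RADA, and its projected and Riemannian gradient implementations, reach $\varepsilon$-stationarity in both the game and the optimization sense in $\mathcal O(\varepsilon^{-3})$ iterations. We give a short, self-contained proof under the same assumptions, with the same stepsizes, and with no loss in the explicit iteration bound for the framework. One subgradient inclusion gives both stationarity guarantees and a quadratic upper model of the value function. One telescoping inequality both keeps the iterates in a level set and counts the nonstationary ones. The proof needs no Moreau envelope, no Lipschitz estimate for the gradient of the value function, and no induction over the inner and outer loops.

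## 1. Introduction

This paper concerns the nonconvex-linear minimax problem

$$
\min_{x\in\mathcal M}\ \max_{y\in\mathcal E_2}\ \big\{F(x,y):=f(x)+\langle\mathcal A(x),y\rangle-h(y)\big\}. \tag{1}
$$

Here $\mathcal E_1,\mathcal E_2$ are finite-dimensional Euclidean spaces and $\mathcal M$ is a smooth embedded submanifold of $\mathcal E_1$. Both $f:\mathcal E_1\to\mathbb R$ and $\mathcal A:\mathcal E_1\to\mathcal E_2$ are continuously differentiable. The function $h:\mathcal E_2\to(-\infty,+\infty]$ is proper, closed, and convex, and its domain is compact.

### 1.1. Motivating Applications

Maximizing over $y$ turns (1) into the minimization of $f+h^*\circ\mathcal A$ on $\mathcal M$, where $h^*$ is the conjugate of $h$. If $h$ is the indicator of an $\ell_\infty$-ball, then $h^*$ is an $\ell_1$-penalty, as in sparse principal component analysis (PCA) and sparse spectral clustering. If $h$ is the indicator of a simplex, then $h^*$ selects the largest of several losses, as in fair PCA. These models are described in [10].

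### 1.2. Related Works

Xu, Jiang, Liu, and So [10] introduced RADA and proved its $\mathcal O(\varepsilon^{-3})$ complexity in three statements. In the numbering of the arXiv version, Theorem 2 treats game stationarity, Theorem 3 treats optimization stationarity, and Theorem 4 treats the implementations RADA-PGD and RADA-RGD. We prove all three.

Smoothing a maximum by a strongly convex regularizer is classical; see Nesterov [8]. Kong and Monteiro [7] applied it to nonconvex-concave problems and read a dual residual off the optimality condition of the smoothed maximization. Böhm and Wright [4] and Beck and Rosset [3] obtained $\mathcal O(\varepsilon^{-3})$ bounds by smoothing when $\mathcal A$ is linear, in Euclidean space and on manifolds, respectively.

Among later works, the closest is that of Xie and Li [9], who extend the value-function approach to nonconvex-concave problems. The stochastic version of RADA in [11] keeps the Moreau envelope representation of [10] and imports its descent lemma. Chen, Deng, and Wang [6] analyze a different single-loop method for general concave dual objectives. These three works assume that $\mathcal M$ is compact and analyze other iterations, so their theorems do not contain those of [10].

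Table 1 compares the original proof with ours.

**Table 1.** The steps of the two proofs.

| Task | In [10] | Here |
|---|---|---|
| Gradient of the value function | Moreau envelope identities | Inclusion (7) and a completed square |
| Quadratic upper model | Lipschitz estimate for a composite gradient | The same completed square |
| Game stationarity | Comparison of two strongly concave maximizations | Inclusion (7) |
| Optimization stationarity | Separate argument by Moreau decomposition | Inclusion (7) |
| Iterates stay in a level set | Induction over both loops, interleaved with sufficient decrease | Lemma 2 with zero decrease |
| Sufficient decrease | A lemma and a proposition per algorithm, for every inner step | Inequality (14), for the first inner step only |

### 1.3. Our Contributions

- **One argument for both stationarity notions.** The optimality condition of the inner maximization, written in two equivalent forms, bounds both residuals.
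- **A short verification for both implementations.** We confine the iterates before proving any quantitative decrease. This removes the nested induction and leaves a single step to estimate.
- **A bound on all exceptional iterates.** The proof bounds the number of nonstationary iterates over the whole infinite run, and hence the index of the first stationary one.

The tools are standard, and the gain lies in the steps that they make unnecessary. Section 5 credits each ingredient.

### 1.4. Organization

Section 2 lists the textbook facts that we use. Section 3 treats the framework and Section 4 its two implementations. Section 5 compares the argument with earlier ones, and Section 6 concludes.

## 2. Notation and Preliminaries

We give $\mathcal M$ the metric induced by $\mathcal E_1$, so that $\operatorname{grad}\varphi(x)=\operatorname{proj}_{\mathrm T_x\mathcal M}\nabla\varphi(x)$. The Jacobian of $\mathcal A$ is $\nabla\mathcal A$. We set $R:=\max_{y\in\operatorname{dom}h}\|y\|$ and assume $R>0$, as the parameter choice $\lambda=\varepsilon/(2R)$ of [10] requires.

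For $\gamma>0$, the map $\operatorname{prox}_{\gamma h}(w):=\arg\min_z\{h(z)+\|z-w\|^2/(2\gamma)\}$ is $1$-Lipschitz, and

$$
p\in\partial h(y)\iff y\in\partial h^*(p)\iff y=\operatorname{prox}_{\gamma h}(y+\gamma p); \tag{2}
$$

see [2, Theorems 4.20, 6.39, and 6.42].

A retraction [1] is a smooth map $(x,v)\mapsto\operatorname{Retr}_x(v)\in\mathcal M$, defined on an open neighborhood of the zero section of the tangent bundle, with $\operatorname{Retr}_x(0)=x$ and $\mathrm D\operatorname{Retr}_x(0)=\mathrm{id}$. For each compact $\Omega\subseteq\mathcal M$ there is $\alpha>0$ such that $\operatorname{Retr}_x(v)$ is defined and

$$
\|\operatorname{Retr}_x(v)-x-v\|\le\alpha\|v\|^2\quad\text{whenever }x\in\Omega,\ v\in\mathrm T_x\mathcal M,\ \|v\|\le1/\alpha. \tag{3}
$$

Indeed, for small $r>0$ the compact set $\{(x,v):x\in\Omega,\ v\in\mathrm T_x\mathcal M,\ \|v\|\le r\}$ lies in the domain. The second derivative in $v$ is bounded there by some $H$, and Taylor's theorem gives (3) with $\alpha=\max\{1/r,H/2\}$; cf. [5, Appendix B].

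## 3. The Algorithmic Framework

### 3.1. The RADA Framework

Fix $\lambda>0$, $\rho>1$, and a summable sequence $\nu_k\ge0$. Given centers $y_k\in\operatorname{dom}h$ and weights $0\le\beta_k\le\beta_1k^{-\rho}$, put

$$
r_k(y):=\frac\lambda2\|y\|^2+\frac{\beta_k}2\|y-y_k\|^2,\qquad F_k(x,y):=F(x,y)-r_k(y),\qquad \Phi_k(x):=\max_yF_k(x,y).
$$

The function $F_k(x,\cdot)$ is upper semicontinuous and strongly concave with compact domain. It therefore has a unique maximizer $\bar y_k(x)\in\operatorname{dom}h$. For constants $c_\lambda>0$ and $c'\in(0,+\infty]$, let

$$
\omega(t):=\min\{c_\lambda t,c'\}\,t,
$$

which is strictly increasing on $[0,\infty)$.

> **Algorithm 1 (RADA [10]).** Start from $x_1\in\mathcal M$, $y_1\in\operatorname{dom}h$, and $\beta_1\ge0$. For $k=1,2,\dots$:
>
> 1. Choose $x_{k+1}\in\mathcal M$ satisfying the sufficient decrease condition
> $$\Phi_k(x_{k+1})\le\Phi_k(x_k)-\omega\big(\|\operatorname{grad}\Phi_k(x_k)\|\big)+\nu_k. \tag{4}$$
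> 2. Set $y_{k+1}=\bar y_k(x_{k+1})$ and choose $0\le\beta_{k+1}\le\beta_1(k+1)^{-\rho}$.

The dual point reported with $x_k$ is $y_{k+\frac12}:=\bar y_k(x_k)$.

### 3.2. Iteration Complexity

**Definition 1.** Let $\varepsilon>0$.

(a) A pair $(x,y)\in\mathcal M\times\operatorname{dom}h$ is *$\varepsilon$-Riemannian-game-stationary* ($\varepsilon$-RGS) if, for every $\gamma>0$,

$$
\|\operatorname{grad}_xF(x,y)\|\le\varepsilon\quad\text{and}\quad\frac1\gamma\big\|y-\operatorname{prox}_{\gamma h}(y+\gamma\mathcal A(x))\big\|\le\varepsilon. \tag{5}
$$

(b) A point $x\in\mathcal M$ is *$\varepsilon$-Riemannian-optimization-stationary* ($\varepsilon$-ROS) if, for some $p\in\mathcal E_2$,

$$
\operatorname{dist}\Big(0,\ \operatorname{grad}f(x)+\operatorname{proj}_{\mathrm T_x\mathcal M}\big(\nabla\mathcal A(x)^\top\partial h^*(p)\big)\Big)\le\varepsilon\quad\text{and}\quad\|p-\mathcal A(x)\|\le\varepsilon. \tag{6}
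$$

The definition in [10] asks for (5) with some $\gamma$, but the proof there covers every $\gamma$. We use the stronger form. As in [10], let

$$
\Phi(x):=\max_yF(x,y),\qquad\Upsilon:=\frac{\lambda R^2}2+\sum_{k=1}^\infty(\nu_k+2\beta_kR^2)<\infty.
$$

**Assumption 1.** $\Phi^*:=\inf_{\mathcal M}\Phi>-\infty$.

The next two lemmas hold for arbitrary centers $y_k\in\operatorname{dom}h$ and do not assume (4).

**Lemma 1.** *Let $x\in\mathcal E_1$, $y=\bar y_k(x)$, and $p=\mathcal A(x)-\nabla r_k(y)$. Then*

$$
p\in\partial h(y),\qquad\|p-\mathcal A(x)\|\le(\lambda+2\beta_k)R, \tag{7}
$$

*and, for every $u\in\mathcal E_1$,*

$$
0\le\Phi_k(u)-F_k(u,y)\le\frac{\|\mathcal A(u)-\mathcal A(x)\|^2}{2(\lambda+\beta_k)}. \tag{8}
$$

*In particular, $\Phi_k$ is differentiable at $x$, with $\nabla\Phi_k(x)=\nabla_xF(x,y)=\nabla f(x)+\nabla\mathcal A(x)^\top y$.*

*Proof.* The inclusion in (7) is the optimality condition for $y$. The bound follows from $\nabla r_k(y)=\lambda y+\beta_k(y-y_k)$.

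For $z\in\operatorname{dom}h$, use $h(z)\ge h(y)+\langle p,z-y\rangle$ and expand the quadratic $r_k$ at $y$ to obtain

$$
F_k(u,z)-F_k(u,y)\le\langle\mathcal A(u)-\mathcal A(x),z-y\rangle-\frac{\lambda+\beta_k}2\|z-y\|^2\le\frac{\|\mathcal A(u)-\mathcal A(x)\|^2}{2(\lambda+\beta_k)}.
$$

Maximizing over $z$ gives (8). The right side of (8) is $\mathcal O(\|u-x\|^2)$ as $u\to x$, so $\Phi_k$ has the same derivative at $x$ as $F_k(\cdot,y)$. ∎

**Lemma 2.** *Suppose that points $x_k$ and numbers $d_k\ge0$ satisfy $\Phi_k(x_{k+1})\le\Phi_k(x_k)-d_k+\nu_k$ for all $k\ge1$. Then, for every $n\ge1$,*

$$
\Phi(x_{n+1})+\sum_{k=1}^nd_k\le\Phi_1(x_1)+\Upsilon. \tag{9}
$$

*Proof.* Let $\Psi(x):=\max_y\{F(x,y)-\frac\lambda2\|y\|^2\}$. Comparing the maximands on $\operatorname{dom}h$ gives

$$
\Phi_k\le\Psi\le\Phi_k+2\beta_kR^2,\qquad\Psi\le\Phi\le\Psi+\frac{\lambda R^2}2.
$$

Hence $\Psi(x_{k+1})+d_k\le\Phi_k(x_k)+\nu_k+2\beta_kR^2$. Bound $\Phi_k(x_k)$ by $\Psi(x_k)$ for $k\ge2$, sum over $k\le n$, and use $\Phi\le\Psi+\lambda R^2/2$. ∎

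The complexity theorem for the framework now follows.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $\varepsilon>0$, run Algorithm 1 with $\lambda=\varepsilon/(2R)$, and put*

$$
a:=\Big(\frac{4\beta_1R}\varepsilon\Big)^{1/\rho},\qquad b:=\frac{\Phi_1(x_1)-\Phi^*+\Upsilon}{\min\{c_\lambda\varepsilon,c'\}\,\varepsilon},\qquad K:=\max\{1,\lceil a+b\rceil\}. \tag{10}
$$

*For all but at most $K-1$ indices $k\ge1$, the pair $(x_k,y_{k+\frac12})$ is $\varepsilon$-RGS and $x_k$ is $\varepsilon$-ROS. In particular, both properties hold at a common index $\hat k\le K$.*

*Proof.* Let $g_k:=\|\operatorname{grad}\Phi_k(x_k)\|$. Lemma 2 with $d_k=\omega(g_k)$ gives $\sum_k\omega(g_k)\le b\,\omega(\varepsilon)$. Thus $b\ge0$, and the set $\{k:g_k>\varepsilon\}$ is empty or has fewer than $b$ elements. Likewise, $\{k\ge1:k<a\}$ is empty or has fewer than $a$ elements. Their union has at most $K-1$ elements.

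Take $k$ outside this union, so that $g_k\le\varepsilon$ and $\beta_k\le\beta_1k^{-\rho}\le\varepsilon/(4R)$. With $x=x_k$ and $y=y_{k+\frac12}$, Lemma 1 gives

$$
\|\operatorname{grad}_xF(x,y)\|\le\varepsilon,\qquad p\in\partial h(y),\qquad\|p-\mathcal A(x)\|\le\varepsilon.
$$

By (2), $y\in\partial h^*(p)$. So $\operatorname{grad}_xF(x,y)$ belongs to the set in (6), and (6) holds. Also by (2), $y=\operatorname{prox}_{\gamma h}(y+\gamma p)$ for every $\gamma>0$. Since the proximal map is $1$-Lipschitz,

$$
\big\|y-\operatorname{prox}_{\gamma h}(y+\gamma\mathcal A(x))\big\|\le\gamma\|p-\mathcal A(x)\|\le\gamma\varepsilon,
$$

and (5) holds. ∎

The bound in [10, Theorems 2 and 3] is $\lceil a\rceil+\lceil b\rceil$. Our $K$ is no larger, except in the degenerate case $a=b=0$, where that bound is zero and must be read as one. When $c_\lambda$ is at least a fixed positive multiple of $\lambda$ and $c'$ is fixed, as in [10], we have $K=\mathcal O(\varepsilon^{-3})$.

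## 4. Two Algorithms for Problem (1)

The two implementations of [10] are analyzed under the following assumptions from that paper.

**Assumption 2.** The set $\Omega:=\{x\in\mathcal M:\Phi(x)\le\Phi(x_1)+\Upsilon\}$ is compact.

**Assumption 3.** There are constants $L_f,L_{\mathcal A}^0,L_{\mathcal A}^1,\rho_{\mathcal A}\ge0$ with the following properties.

(i) For all $x,u\in\mathcal M$, we have $f(u)\le f(x)+\langle\nabla f(x),u-x\rangle+\frac{L_f}2\|u-x\|^2$.

(ii) On the convex hull of $\mathcal M$, the map $\mathcal A$ is $L_{\mathcal A}^0$-Lipschitz, $\nabla\mathcal A$ is $L_{\mathcal A}^1$-Lipschitz, and $\|\nabla\mathcal A\|\le\rho_{\mathcal A}$.

Both implementations replace Step 1 of Algorithm 1 by $T_k$ inner steps $x\mapsto x^+$, starting at $x_k$ and ending at $x_{k+1}$. Here $1\le T_k\le\overline T$ for a fixed integer $\overline T$. We allow any choice of $\beta_{k+1}$ permitted by Step 2, which includes the adaptive rule of [10].

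> **Algorithm 2 (inner step of RADA-PGD).** For closed $\mathcal M$, choose
> $$x^+\in\operatorname{proj}_{\mathcal M}\big(x-\ell_k^{-1}\nabla\Phi_k(x)\big),\qquad\ell_k:=L_f+RL_{\mathcal A}^1+\frac{\rho_{\mathcal A}L_{\mathcal A}^0}{\lambda+\beta_k},$$
> where $\ell_k>0$ is understood.

> **Algorithm 3 (inner step of RADA-RGD).** The parameters are $c_1,\eta\in(0,1)$ and $\zeta_{\min},\zeta_{\max}>0$. Let $g=\operatorname{grad}\Phi_k(x)$ and choose a trial stepsize $\zeta>0$. Set $x^+=\operatorname{Retr}_x(-sg)$, where $s$ is the first of $\zeta,\eta\zeta,\eta^2\zeta,\dots$ for which this point is defined and
> $$\Phi_k(\operatorname{Retr}_x(-sg))\le\Phi_k(x)-c_1s\|g\|^2+\nu_k/T_k. \tag{11}$$

The search terminates. If $g=0$, the first trial passes. Otherwise the left side of (11) has derivative $-\|g\|^2<-c_1\|g\|^2$ at $s=0$.

We constrain the trial stepsize only at the first inner step of each iteration. There we require $\zeta\ge\zeta_{\min}$ if $k=1$, and

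$$
\zeta\ge\min\big\{\zeta_{\min},\ \zeta_{\max}/\|\operatorname{grad}\Phi_{k-1}(x_k)\|\big\}\quad\text{if }k\ge2, \tag{12}
$$

with $\zeta_{\max}/0=+\infty$. The safeguarded Barzilai–Borwein rule of [10] meets this requirement. It starts above $\zeta_{\min}$, and for $k\ge2$ it begins iteration $k$ with $\min\{\max\{\zeta^{\rm BB},\zeta_{\min}\},\ \zeta_{\max}/\|\operatorname{grad}\Phi_{k-1}(x_k)\|\}$, where $\zeta^{\rm BB}$ is the Barzilai–Borwein quotient.

### 4.1. Verification of the Sufficient Decrease Condition (4)

Let $\alpha$ be the constant in (3) for the set $\Omega$, and put

$$
G:=1+\max_{x\in\Omega}\|\nabla f(x)\|+\rho_{\mathcal A}R,\qquad L:=\alpha G+2\Big(L_f+RL_{\mathcal A}^1+\frac{\rho_{\mathcal A}L_{\mathcal A}^0}\lambda\Big).
$$

For every $k$ we have $\alpha G+2\ell_k\le L$ and, by Lemma 1, $\|\nabla\Phi_k\|\le G$ on $\Omega$.

**Proposition 1.** *Under Assumptions 2 and 3, the iterates $x_k$ of either algorithm lie in $\Omega$ and satisfy (4) with $c'=+\infty$ and*

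$$
c_\lambda=\frac1{4L}\quad\text{for RADA-PGD},\qquad c_\lambda=c_1\min\Big\{\zeta_{\min},\frac{\zeta_{\max}}G,\frac{\eta(1-c_1)}L\Big\}\quad\text{for RADA-RGD}.
$$

*Proof.* **An upper model.** Let $x,u\in\mathcal M$ and $y=\bar y_k(x)$. Applying Assumption 3(ii) along the segment $[x,u]$ gives

$$
\|\mathcal A(u)-\mathcal A(x)\|^2\le\rho_{\mathcal A}L_{\mathcal A}^0\|u-x\|^2,\qquad\|\mathcal A(u)-\mathcal A(x)-\nabla\mathcal A(x)(u-x)\|\le\frac{L_{\mathcal A}^1}2\|u-x\|^2.
$$

Since $F_k(u,y)-\Phi_k(x)=f(u)-f(x)+\langle\mathcal A(u)-\mathcal A(x),y\rangle$, inequality (8) and Assumption 3(i) yield

$$
\Phi_k(u)-\Phi_k(x)\le Q(u):=\langle\nabla\Phi_k(x),u-x\rangle+\frac{\ell_k}2\|u-x\|^2. \tag{13}
$$

**The level set.** A projected step from any $x\in\mathcal M$ minimizes $Q$ over $\mathcal M$, and $Q(x)=0$, so it does not increase $\Phi_k$. A Riemannian step increases $\Phi_k$ by at most $\nu_k/T_k$, by (11). For both algorithms, Lemma 2 therefore applies with $d_k=0$. As $\Phi_1\le\Phi$, it shows that every $x_k$ lies in $\Omega$.

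**The first inner step.** Now let $x=x_k$, $g=\operatorname{grad}\Phi_k(x)$, and $0<s\le1/L$. Then $s\|g\|\le G/L\le1/\alpha$. By (3),

$$
\operatorname{Retr}_x(-sg)=x-sg+e,\qquad\|e\|\le\alpha s^2\|g\|^2\le s\|g\|.
$$

Using $\langle\nabla\Phi_k(x),g\rangle=\|g\|^2$, we obtain

$$
Q(\operatorname{Retr}_x(-sg))\le-s\|g\|^2+(\alpha G+2\ell_k)s^2\|g\|^2\le-s(1-Ls)\|g\|^2. \tag{14}
$$

- For RADA-PGD, take $s=1/(2L)$ in (14). Since $x^+$ minimizes $Q$ over $\mathcal M$, we get $Q(x^+)\le-\|g\|^2/(4L)$.
- For RADA-RGD, (13) and (14) show that every $s\le(1-c_1)/L$ passes (11). The accepted stepsize is either the trial stepsize or $\eta$ times a rejected one. By (12), it is at least $\min\{\zeta_{\min},\zeta_{\max}/G,\eta(1-c_1)/L\}$.

In both cases, $\Phi_k(x^+)\le\Phi_k(x_k)-c_\lambda\|g\|^2+\nu_k/T_k$. Each of the remaining $T_k-1$ inner steps adds at most $\nu_k/T_k$, which proves (4). ∎

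**Theorem 2.** *Suppose that Assumptions 1–3 hold, and run RADA-PGD or RADA-RGD with $\lambda=\varepsilon/(2R)$. Let $c_\lambda$ be as in Proposition 1, and put*

$$
K=\max\left\{1,\left\lceil\Big(\frac{4\beta_1R}\varepsilon\Big)^{1/\rho}+\frac{\Phi_1(x_1)-\Phi^*+\Upsilon}{c_\lambda\varepsilon^2}\right\rceil\right\}.
$$

*Then $K=\mathcal O(\varepsilon^{-3})$. For all but at most $K-1$ indices $k$, and hence for some $k\le K$, the pair $(x_k,y_{k+\frac12})$ is $\varepsilon$-RGS and $x_k$ is $\varepsilon$-ROS.*

*Proof.* By Proposition 1, both algorithms are instances of Algorithm 1, so Theorem 1 applies. For $\varepsilon\le1$, we have $L=\mathcal O(\varepsilon^{-1})$ and hence $1/c_\lambda=\mathcal O(\varepsilon^{-1})$. The numerator of the second term is bounded, because $\Phi_1(x_1)\le\Phi(x_1)$ and

$$
\Upsilon\le\overline\Upsilon:=\frac R4+\sum_{k=1}^\infty(\nu_k+2\beta_1R^2k^{-\rho}).
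$$

Since $\rho>1$, it follows that $K=\mathcal O(\varepsilon^{-3})$. ∎

As in [10], the $\mathcal O$-notation treats the constants attached to the level set, here $\alpha$ and $G$, as problem data. They can be chosen once for all $\varepsilon\le1$ and all runs whenever $\{x\in\mathcal M:\Phi(x)\le\Phi(x_1)+\overline\Upsilon\}$ is compact, for example when $\mathcal M$ is compact. The explicit bound needs only the stated assumptions.

## 5. Connections with Existing Analyses

**Stationarity.** Our point $p$ equals $\operatorname{prox}_{(\lambda+\beta_k)h^*}(\mathcal A(x_k)+\beta_ky_k)$, which [10] uses for optimization stationarity only. Obtaining it from the optimality condition, in the manner of [7], avoids the Moreau decomposition. It also shows that the same point certifies game stationarity with the same tolerance, so the comparison of two maximization problems in [10, Theorem 2] can be dropped. Xie and Li [9, Proposition 4] also derive optimization stationarity from a subgradient residual, in a more general setting, with different definitions and a constant-factor loss.

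**The value function.** Inequality (8) expresses the classical duality between strong convexity and smoothness that underlies [8]. The same completion of the square appears in [9, Lemma 1]. Here it supplies both the gradient formula and the upper model with exactly the constant $\ell_k$ of [10]. Keeping this constant matters because $1/\ell_k$ is the prescribed stepsize of RADA-PGD. Lemma 2 is a compressed form of the summation in [10, Lemma 1 and Theorem 2].

**The implementations.** Comparing the projected point with a retracted point is an idea of [10, Lemma 4], and the lower bound on a backtracking stepsize is standard [5]. What changes is the order of the argument. In [10], the decrease estimate requires the current inner iterate to lie in $\Omega$, and membership of the next iterate is deduced from that estimate. The two must then be proved together by induction over both loops. We use instead that no inner step raises $\Phi_k$ by more than $\nu_k/T_k$, anywhere on $\mathcal M$. This confines the outer iterates at once, and the inner iterates never need to be located.

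## 6. Concluding Remarks

The complexity guarantees of RADA, RADA-PGD, and RADA-RGD follow from the inclusion (7), the telescoping bound (9), and the one-step estimate (14). The proof uses the dual update only through the fact that $y_{k+1}\in\operatorname{dom}h$. The same bounds therefore hold for any other choice of centers in $\operatorname{dom}h$, such as averaged centers or projected extrapolations. It would be interesting to know whether an analysis that exploits the particular ascent step of RADA can give a better rate.
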